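# A Short Completeness Proof for Reasoning about the Transfer of Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the completeness theorem of van der Hoek, Walther, and Wooldridge for DCL-PC, a logic in which agents control Boolean variables and can hand them to one another. For fixed finite sets of agents and variables, the theorem says that their axiom system, read over the usual normal modal base, is sound and strongly complete for the direct and the Kripke semantics, and that the logic is compact. The original proof computes a normal form for each formula and handles iteration by a doubly exponential unfolding. We show only that the description of a model either proves or refutes each formula. Soundness then determines which of the two happens, and both the normal form and completeness follow. Iteration takes one application of the induction axiom. The proof is self-contained, and it shows that the symmetry axiom of the system is redundant.

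## 1. Introduction

Logics of propositional control explain what an agent can do by saying which Boolean variables it owns. In the logic CL-PC (van der Hoek & Wooldridge, 2005b), the formula $\Diamond_C\varphi$ says that coalition $C$ can make $\varphi$ true by setting its own variables. The logic DCL-PC adds regular programs that pass variables between agents. Its central result, due to van der Hoek, Walther, and Wooldridge (2010), henceforth HWW, is a sound and strongly complete axiomatization (their Theorem 3), which rests on a provable normal form (their Theorem 2).

Most of the work in the proof of HWW goes into saying what the normal form of a formula *is*. For each construct of the language, a normal form is computed and its equivalence to the given formula is derived. This calls for a stock of derived schemes, a special norm on formulas, and a count of normal forms that bounds the unfolding of iteration.

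That computation can be avoided. Every model has a *description*, which lists the value and the owner of each variable. Call a formula *decided* if every description proves it or proves its negation. By soundness, a description can only give the correct verdict, so it is enough to show that some verdict is always given. We therefore need just a closure property: each modality takes decided formulas to decided formulas.

After recalling the logic in Section 2, we proceed as follows. As in HWW, the sets of agents and variables are finite, and the axioms are used with ordinary propositional and modal reasoning (see Remark 2).

- First, in Section 3, we prove the closure property in three short lemmas, for abilities, atomic transfers, and iteration. They mention neither truth nor the meaning of compound programs.

- Second, in the same section, we obtain the normal form, compactness, and strong completeness for both semantics. No result about CL-PC or DCL-PC, and no completeness theorem for modal or dynamic logic, is assumed.

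- Third, in Section 4, we note that one axiom can be dropped, and we recover the elimination of iteration as a consequence of completeness.

Section 5 compares the proof with earlier ones and identifies the ideas that it borrows.

## 2. The Logic DCL-PC

The definitions in this section are those of HWW, except that we write allocations as functions rather than partitions.

### 2.1 An Informal Introduction

Suppose that agent 1 owns $p$, agent 2 owns $q$, and both variables are false. Then $\Diamond_2(p\wedge q)$ fails, since agent 2 cannot alter $p$. The program $1\leadsto_p 2$ hands $p$ to agent 2 without changing its value, so $\langle 1\leadsto_p 2\rangle\Diamond_2(p\wedge q)$ holds. Every such question about this situation is answered by four facts: the two values and the two owners. Our task is to show that the axioms can always derive the answer from those facts.

### 2.2 Syntax

Fix finite, non-empty sets $\mathbb{A}$ of agents and $\mathbb{P}$ of variables. With $p\in\mathbb{P}$, $i,j\in\mathbb{A}$, and $C\subseteq\mathbb{A}$, formulas and programs are given by

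$$
\begin{aligned}
\varphi &::= \top \mid p \mid \neg\varphi \mid \varphi\vee\varphi \mid \Diamond_C\varphi \mid \langle\tau\rangle\varphi\\
\tau &::= i\leadsto_p j \mid \tau;\tau \mid \tau\cup\tau \mid \tau^* \mid \varphi?
\end{aligned}
$$

The other Boolean connectives are the usual abbreviations. An empty conjunction is $\top$ and an empty disjunction is $\bot$. We write $i$ for the coalition $\{i\}$, and put

$$
\Box_C\varphi \mathrel{\hat=} \neg\Diamond_C\neg\varphi,\qquad
[\tau]\varphi \mathrel{\hat=} \neg\langle\tau\rangle\neg\varphi,\qquad
\mathit{controls}(i,p) \mathrel{\hat=} \Diamond_i p\wedge\Diamond_i\neg p .
$$

A formula without modalities is *objective*. A *literal* $\ell(p)$ is $p$ or $\neg p$.

### 2.3 Direct Semantics

A *model* is a pair $M=(\xi,\theta)$, consisting of an allocation $\xi:\mathbb{P}\to\mathbb{A}$ and a valuation $\theta:\mathbb{P}\to\{\mathrm{tt},\mathrm{ff}\}$. We say that $\xi(p)$ *owns* $p$. There are finitely many models, and they are related as follows:

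- $(\xi,\theta)\,R_C\,(\xi',\theta')$ iff $\xi'=\xi$, and $\theta'(p)=\theta(p)$ whenever $\xi(p)\notin C$;
- $(\xi,\theta)\,R_{i\leadsto_p j}\,(\xi',\theta')$ iff $\theta'=\theta$, $\xi(p)=i$, $\xi'(p)=j$, and $\xi'(q)=\xi(q)$ for all $q\neq p$.

The relations $R_{\tau;\tau'}$, $R_{\tau\cup\tau'}$, and $R_{\tau^*}$ are formed by composition, union, and reflexive transitive closure, and $R_{\varphi?}=\{(M,M)\mid M\models\varphi\}$.

A variable $p$ is true in $(\xi,\theta)$ iff $\theta(p)=\mathrm{tt}$, and the Boolean connectives are classical. We have $M\models\Diamond_C\varphi$ iff $N\models\varphi$ for some $N$ with $MR_CN$, and $M\models\langle\tau\rangle\varphi$ iff $N\models\varphi$ for some $N$ with $MR_\tau N$. We write $\Gamma\models^{\mathsf d}\varphi$ if $\varphi$ is true in each model that satisfies all of $\Gamma$.

The $R_i$-successors of a model give $p$ both values exactly when $i$ owns $p$. Hence

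$$(\xi,\theta)\models \mathit{controls}(i,p)\quad\text{iff}\quad \xi(p)=i. \tag{1}$$

### 2.4 A Kripke Semantics

Here each allocation $\xi$ has a Kripke model $\mathfrak{M}_\xi$, whose worlds are all the valuations. Formulas are evaluated at pairs $(\mathfrak{M}_\xi,\theta)$. The operator $\Diamond_C$ ranges over the worlds of $\mathfrak{M}_\xi$ that differ from $\theta$ only on variables owned by members of $C$. The program $i\leadsto_p j$ is executable when $\xi(p)=i$, and it leads to $(\mathfrak{M}_{\xi'},\theta)$, where $\xi'$ is $\xi$ with $p$ reassigned to $j$. The remaining clauses, and the consequence relation $\models^{\mathsf K}$, are defined as before.

The bijection $(\mathfrak{M}_\xi,\theta)\mapsto(\xi,\theta)$ turns each of these clauses into its counterpart in Section 2.3. So $\models^{\mathsf K}$ and $\models^{\mathsf d}$ are the same relation.

**Remark 1** *The displayed Kripke clause for $\Diamond_C$ in HWW asks for a world that is accessible for each member of $C$ separately. This is a slip. We use the intended clause, which is given in the text that follows their display.*

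## 3. A Complete Axiomatization

Figure 1 lists the system of HWW. We omit their axiom $\mathit{control}(i)$, which repeats the definition of $\mathit{controls}(i,p)$.

| Name | Scheme |
|---|---|
| *Prop* | propositional tautologies |
| $K$ | $\blacksquare(\varphi\to\psi)\to(\blacksquare\varphi\to\blacksquare\psi)$ |
| *union* | $[\tau\cup\tau']\varphi\leftrightarrow([\tau]\varphi\wedge[\tau']\varphi)$ |
| *comp* | $[\tau;\tau']\varphi\leftrightarrow[\tau][\tau']\varphi$ |
| *test* | $[\psi?]\varphi\leftrightarrow(\psi\to\varphi)$ |
| *mix* | $(\varphi\wedge[\tau][\tau^*]\varphi)\leftrightarrow[\tau^*]\varphi$ |
| *ind* | $(\varphi\wedge[\tau^*]\,(\varphi\to[\tau]\varphi))\to[\tau^*]\varphi$ |
| $T$ | $\Box_i\varphi\to\varphi$ |
| $B$ | $\varphi\to\Box_i\Diamond_i\varphi$ |
| *empty* | $\Box_\emptyset\varphi\leftrightarrow\varphi$ |
| *Comp-*$\cup$ | $\Box_C\Box_D\varphi\leftrightarrow\Box_{C\cup D}\varphi$ |
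| *allocation* | $\bigwedge_{p}\big(\bigvee_i \mathit{controls}(i,p)\wedge\bigwedge_{i\ne j}\neg(\mathit{controls}(i,p)\wedge \mathit{controls}(j,p))\big)$ |
| *effect* | $(\psi\wedge\ell(p)\wedge \mathit{controls}(i,p))\to\Diamond_i(\psi\wedge\neg\ell(p))$, for objective $\psi$ not containing $p$ |
| *atomic permanence* | $\langle i\leadsto_p j\rangle\top\to([i\leadsto_p j]q\leftrightarrow q)$ |
| *persistence*$_1$ | $\mathit{controls}(i,p)\to\Box_j\mathit{controls}(i,p)$ |
| *persistence*$_2$ | $\mathit{controls}(h,q)\to[i\leadsto_p j]\mathit{controls}(h,q)$, for $h\neq i$ or $q\neq p$ |
| *precondition* | $\langle i\leadsto_p j\rangle\top\to \mathit{controls}(i,p)$ |
| *transfer* | $\mathit{controls}(i,p)\to\langle i\leadsto_p j\rangle \mathit{controls}(j,p)$ |
| *func* | $\mathit{controls}(i,p)\to(\langle i\leadsto_p j\rangle\varphi\leftrightarrow[i\leadsto_p j]\varphi)$ |
| *Modus Ponens* | from $\vdash\varphi$ and $\vdash\varphi\to\psi$ infer $\vdash\psi$ |
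| *Necessitation* | from $\vdash\varphi$ infer $\vdash\blacksquare\varphi$ |

Figure 1: The axioms and rules. The symbol $\blacksquare$ stands for any $\Box_i$ or $[\tau]$.

**Remark 2** *We read the system as HWW do in their own derivations. First, although they state Prop for objective formulas, it covers instances of tautologies in the whole language (see their Lemma 4, Item 3). Second, diamonds and boxes are interdefinable, so $\Diamond_C\varphi\leftrightarrow\neg\Box_C\neg\varphi$ and $\langle\tau\rangle\varphi\leftrightarrow\neg[\tau]\neg\varphi$ are available (the proof of their Theorem 2 treats $[\tau]$ in place of the primitive $\langle\tau\rangle$). Both conventions belong to the usual base of a normal modal logic (Blackburn, de Rijke, & Venema, 2001).*

As usual, $\Gamma\vdash\varphi$ means that $\vdash\bigwedge\Gamma_0\to\varphi$ for some finite $\Gamma_0\subseteq\Gamma$. In particular, $\psi\vdash\varphi$ means $\vdash\psi\to\varphi$. We use the following standard consequences of $K$ and *Necessitation* without comment. If $\varphi_1\wedge\dots\wedge\varphi_m\vdash\psi$, and $\blacklozenge$ is the diamond of $\blacksquare$, then

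$$\blacksquare\varphi_1\wedge\dots\wedge\blacksquare\varphi_m\vdash\blacksquare\psi
\qquad\text{and}\qquad
\blacklozenge\varphi_1\wedge\blacksquare\varphi_2\wedge\dots\wedge\blacksquare\varphi_m\vdash\blacklozenge\psi .$$

**Lemma 1** *Every provable formula is true in every model.*

**Proof:** The rules preserve validity, and the schemes from *Prop* to *ind* are valid, in any relational semantics with the standard program operations. Each $R_C$ is an equivalence relation, $R_\emptyset$ is the identity, and $R_C\circ R_D=R_{C\cup D}$. This gives $T$, $B$, *empty*, and *Comp-*$\cup$.

For the rest, use (1). Axiom *allocation* holds because $\xi$ is a function, and *persistence*$_1$ because $R_j$ preserves $\xi$. Axiom *effect* holds because the owner of $p$ can change $p$ alone. The five schemes about $i\leadsto_p j$ hold because its relation is a partial function, defined exactly when $i$ owns $p$, whose only effect is that $j$ owns $p$. QED

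**Definition 1** The *facts* of a model $M=(\xi,\theta)$ are the literals true under $\theta$ and the formulas $\mathit{controls}(\xi(p),p)$ for $p\in\mathbb{P}$. Their conjunction is the *description* $\delta_M$.

By (1), we have $M\models\delta_M$. By *Prop* and *allocation*, each variable provably has exactly one value and exactly one owner. Hence

$$\vdash\bigvee_M\delta_M,\qquad\text{and}\qquad \delta_M\vdash\neg\delta_N\ \text{ whenever } M\neq N. \tag{2}$$

**Definition 2** A formula $\varphi$ is *decided* if, for every model $M$, either $\delta_M\vdash\varphi$ or $\delta_M\vdash\neg\varphi$. An operator $\Box_C$ or $[\tau]$ is *tame* if it takes decided formulas to decided formulas.

The constant $\top$ and the variables are decided, and by (2) so are the descriptions. Decided formulas are closed under the Boolean connectives and under provable equivalence. It remains to treat the modalities.

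**Lemma 2** *Every $\Box_C$ is tame.*

**Proof:** By *empty*, *Comp-*$\cup$, and induction on the size of $C$, it suffices to treat a single agent $i$. Given $M$, let $\gamma$ be $\delta_M$ with the literals of $i$'s variables deleted. We claim that

$$\text{(a)}\ \ \delta_M\vdash\Box_i\gamma,\qquad\qquad \text{(b)}\ \ \delta_M\vdash\Diamond_i\delta_N\ \text{ whenever } MR_iN .$$

For (a), take the conjuncts of $\gamma$ one at a time. The control facts are covered by *persistence*$_1$. If $\ell(p)$ is a literal of $\gamma$, then $\delta_M$ proves $\Diamond_i\ell(p)$ by $T$, and it proves $\neg(\Diamond_ip\wedge\Diamond_i\neg p)$ by *allocation*. So it proves $\Box_i\ell(p)$.

For (b), the relation "$\delta_M\vdash\Diamond_i\delta_N$" between models is reflexive by $T$ and transitive by *Comp-*$\cup$. We may therefore assume that $N$ differs from $M$ only in the value of one variable $p$, owned by $i$. Apply *effect*, with $\psi$ the conjunction of the literals of $M$ on the other variables. This gives $\delta_M\vdash\Diamond_i\pi$, where $\pi$ is the conjunction of the literals of $N$. Since $\pi\wedge\gamma\vdash\delta_N$, claim (b) follows using (a).

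Now let $\varphi$ be decided. If $\delta_N\vdash\neg\varphi$ for some $N$ with $MR_iN$, then $\delta_M\vdash\neg\Box_i\varphi$ by (b). Otherwise $\delta_N\vdash\varphi$ for all such $N$. These $\delta_N$ are all the ways of completing $\gamma$ with literals for $i$'s variables, so $\gamma\vdash\varphi$. Then $\delta_M\vdash\Box_i\varphi$ by (a). QED

**Lemma 3** *For every atomic program $a=i\leadsto_p j$, the operator $[a]$ is tame.*

**Proof:** Let $\varphi$ be decided and let $M$ be a model. If $i$ does not own $p$ in $M$, then $\delta_M\vdash\neg\langle a\rangle\top$ by *allocation* and *precondition*, so $\delta_M\vdash[a]\varphi$.

Otherwise, let $N$ be the model with $MR_aN$. By *transfer* and *func*, the formula $\delta_M$ proves $\langle a\rangle\top$ and every equivalence $\langle a\rangle\psi\leftrightarrow[a]\psi$. Using these, it proves $[a]f$ for each fact $f$ of $N$:

- for $\mathit{controls}(j,p)$, by *transfer*;
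- for $\mathit{controls}(h,q)$ with $q\ne p$, by *persistence*$_2$;
- for a literal $q$, by *atomic permanence*;
- for a literal $\neg q$, because *atomic permanence* gives $\neg[a]q$, that is, $\langle a\rangle\neg q$.

Hence $\delta_M$ proves $[a]\delta_N$, and with it $\langle a\rangle\delta_N$. If $\delta_N\vdash\varphi$, the first yields $\delta_M\vdash[a]\varphi$. If $\delta_N\vdash\neg\varphi$, the second yields $\delta_M\vdash\neg[a]\varphi$. QED

For iteration, we show that the strongest decided consequence of $[\tau^*]\varphi$ is an invariant of $\tau$.

**Lemma 4** *If $[\tau]$ is tame, then so is $[\tau^*]$.*

**Proof:** Let $\varphi$ be decided, and put

$$\chi \mathrel{\hat=} \bigvee\{\delta_M \mid \delta_M\nvdash\neg[\tau^*]\varphi\}.$$

By (2), the formula $\chi$ is decided and $[\tau^*]\varphi\vdash\chi$. Moreover, $\chi$ proves every decided consequence $\eta$ of $[\tau^*]\varphi$. Indeed, a disjunct of $\chi$ cannot prove $\neg\eta$, as it would then prove $\neg[\tau^*]\varphi$, so it proves $\eta$.

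By *mix*, the formula $[\tau^*]\varphi$ proves $\varphi$ and $[\tau][\tau^*]\varphi$, and hence also $[\tau]\chi$. Both $\varphi$ and $[\tau]\chi$ are decided, so

$$\chi\vdash\varphi\qquad\text{and}\qquad\chi\vdash[\tau]\chi .$$

From the second, *Necessitation* and *ind* give $\chi\vdash[\tau^*]\chi$. With the first, we get $\chi\vdash[\tau^*]\varphi$. Thus $[\tau^*]\varphi$ is provably equivalent to the decided formula $\chi$. QED

The three lemmas now give the normal form.

**Theorem 1** *Every formula $\varphi$ over the finite sets $\mathbb{A}$ and $\mathbb{P}$ is decided, and*

$$\vdash\varphi\leftrightarrow\bigvee_{M\models\varphi}\delta_M. \tag{3}$$

**Proof:** We show by simultaneous structural induction that every formula is decided and that $[\tau]$ is tame for every program $\tau$.

Atomic formulas and Boolean connectives were treated after Definition 2. The formulas $\Diamond_C\psi$ and $\langle\tau\rangle\psi$ are equivalent to $\neg\Box_C\neg\psi$ and $\neg[\tau]\neg\psi$, which are decided by Lemma 2 and the induction hypothesis.

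Atomic programs and iteration are covered by Lemmas 3 and 4. For any decided $\eta$, the formulas $[\tau;\tau']\eta$, $[\tau\cup\tau']\eta$, and $[\psi?]\eta$ are equivalent, by *comp*, *union*, and *test*, to

$$[\tau][\tau']\eta,\qquad [\tau]\eta\wedge[\tau']\eta,\qquad \psi\to\eta .$$

These are decided by the induction hypothesis for $\tau$, $\tau'$, and $\psi$. This completes the induction.

Since $M\models\delta_M$, Lemma 1 shows that $\delta_M$ proves only formulas true in $M$. As $\varphi$ is decided, we get $\delta_M\vdash\varphi$ if $M\models\varphi$, and $\delta_M\vdash\neg\varphi$ otherwise. Together with (2), this gives (3). QED

To put (3) in the shape used by HWW, split $\delta_{(\xi,\theta)}$ into the conjunction $\pi_\theta$ of its literals and the conjunction $\upsilon_\xi$ of its control facts. Grouping the disjuncts by allocation gives their Theorem 2:

$$\vdash\varphi\leftrightarrow\bigvee_\xi\Big(\bigvee\{\pi_\theta\mid(\xi,\theta)\models\varphi\}\wedge\upsilon_\xi\Big).$$

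Their Theorem 3 follows as well.

**Theorem 2** *Let $\mathbb{A}$ and $\mathbb{P}$ be finite and non-empty, and let $\vdash$ be the system of Figure 1, read as in Remark 2. For every set of formulas $\Gamma$ and every formula $\varphi$,*

$$\Gamma\vdash\varphi\quad\textit{iff}\quad\Gamma\models^{\mathsf K}\varphi\quad\textit{iff}\quad\Gamma\models^{\mathsf d}\varphi .$$

*Moreover, the logic is compact: every consequence of $\Gamma$ is a consequence of a finite subset of $\Gamma$.*

**Proof:** The two semantic relations coincide by Section 2.4, and $\Gamma\vdash\varphi$ implies them by Lemma 1.

Suppose that $\Gamma\models^{\mathsf d}\varphi$. For each of the finitely many models that falsify $\varphi$, choose a member of $\Gamma$ that is false there. The chosen formulas form a finite set $\Gamma_0$, and $\bigwedge\Gamma_0\to\varphi$ is true in all models. This proves compactness. By (3), that implication is provably equivalent to $\bigvee_M\delta_M$, which is provable by (2). Hence $\Gamma\vdash\varphi$. QED

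## 4. Refinements

No derivation in Section 3 uses the symmetry axiom $B$. So Theorems 1 and 2 also hold for the system without it, and since $B$ is valid, we obtain the following.

**Corollary 1** *Every instance of $B$ is derivable from the rest of the system.*

The count of formulas and the bounded unfolding of iteration are steps towards completeness in HWW. Here they are consequences of it.

**Corollary 2** *With $n$ agents and $k$ variables, there are exactly $2^{(2n)^k}$ formulas up to provable equivalence, and*

$$\vdash[\tau^*]\varphi\leftrightarrow\bigwedge_{0\le m<n^k}[\tau]^m\varphi .$$

**Proof:** There are $(2n)^k$ models, and each set of models is defined by the disjunction of its descriptions. By Theorem 2, two formulas are provably equivalent iff they define the same set. This gives the count.

Programs preserve the valuation, so at most $n^k$ models are $R_{\tau^*}$-reachable from a given one. Each is therefore reached in fewer than $n^k$ steps of $R_\tau$. So the displayed equivalence is valid, and Theorem 2 makes it provable. QED

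## 5. Related Work

DCL-PC was first presented by van der Hoek and Wooldridge (2005a). The closest work to ours is the full treatment by HWW, and we know of no later completeness proof for their axiom system. The theorems, and the use of descriptions of valuations and allocations, are theirs. Claims (a) and (b) in our Lemma 2, and the list in our Lemma 3, are reduced forms of Items 4 and 5 of their Lemma 4. We need the former for a single agent only, and the latter in the forward direction only. Figure 2 shows what else has been removed.

| Step | HWW | This paper |
|---|---|---|
| Coalitions | coalitional forms of $K$, $T$, and *effect*, quoted from work on CL-PC | a composite of tame operators is tame |
| Control facts | a lemma moving positive and negative control facts across $\Diamond_C$ | the axiom *persistence*$_1$ itself |
| Normal form | computed and verified construct by construct | read off once, from soundness |
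| Induction | on a special norm that depends on the number of normal forms | on the syntax |
| Iteration | $2^{2^{nk}}$ unfoldings, a repetition argument, then *ind* | one invariant, then *ind* |
| Completeness | from the normal form, through a maximal consistent set | directly from (2) and (3) |

Figure 2: The two proofs compared.

Showing that a complete description proves or refutes every formula is the method of Kalmár (1935) for propositional logic. Applying the induction axiom to a disjunction of descriptions is familiar from Kozen and Parikh (1981), and Lemma 4 is in the spirit of the extremal characterisation of iteration in dynamic algebras (Pratt, 1991). Kozen and Parikh select their disjuncts by reachability in a model built from the Fischer–Ladner closure of a formula. We select ours by consistency with $[\tau^*]\varphi$, and need neither the closure nor a constructed model.

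Herzig, Lorini, Moisan, and Troquard (2011) and Balbiani, Herzig, and Troquard (2013) study the related logic DL-PA, whose atomic programs assign truth values. Its star-free fragment reduces to propositional logic, its Kleene star can be eliminated, and DCL-PC translates into it. De Lima and Herzig (2014) give a complete tableau calculus for it. These results concern a different language and different proof systems. To obtain Theorem 2 from them, one would still have to simulate their principles in the system of Figure 1.

Finally, HWW also study complexity and the characterisation of control, which we do not revisit. For a corrected proof of their PSPACE upper bounds, see Balbiani, Herzig, Schwarzentruber, and Troquard (2014).

## 6. Conclusions

For finitely many agents and variables, the normal form, compactness, and strong completeness of DCL-PC all follow from soundness and one closure property: the modalities preserve decided formulas. In establishing that property, the axioms about control are needed only for (2) and for Lemmas 2 and 3. Lemma 4 and the treatment of the other program constructs apply to any finite family of descriptions satisfying (2). It would be interesting to use this for the separation of first- and second-order control proposed by HWW, where the work would lie in choosing descriptions and axioms that make the basic modalities tame.
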